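# A short convergence proof for a projection-type method for generalized variational inequalities with dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Tang proved that their projection-type method for a generalized variational inequality on a closed convex subset of $\mathbb{R}^n$ stops at a solution or converges to one, provided that the mapping is continuous with nonempty compact values and the dual variational inequality is solvable. We give a short, self-contained proof for the same algorithm under the same assumptions. The iterates converge because they are successive projections onto nested convex sets with a common point. If the limit were not a solution, the linesearch would succeed there and the method would cut off its own limit. The proof needs no error bound, no summability estimate and no case distinction on the stepsizes.

*Keywords:* Projection method, generalized variational inequality, dual solution, support function.
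*2020 MSC:* 90C33, 65K15.

## 1. Introduction

Throughout, $C\subseteq\mathbb{R}^n$ is a nonempty closed convex set and $F:C\rightrightarrows\mathbb{R}^n$ is a set-valued mapping. The generalized variational inequality GVI$(F,C)$ asks for $x^*\in C$ and $\xi\in F(x^*)$ with

$$\langle \xi,y-x^*\rangle\geqslant 0,\quad\forall y\in C.$$

Such points $x^*$ form the set $\mathrm{SOL}(F,C)$. A *dual solution* is a point $x^*\in C$ with

$$\langle \zeta,y-x^*\rangle\geqslant 0,\quad\forall y\in C,\ \forall\zeta\in F(y),\tag{1.1}$$

and the dual solutions form the set $\mathrm{SOL}_D(F,C)$.

Double projection methods go back to Korpelevich [11]. Iusem and Svaiter [9] used an Armijo-type linesearch to dispense with Lipschitz continuity, and Li and He [12] and Fang and He [8] gave set-valued methods of this kind. For continuous single-valued mappings, Ye and He [15] kept all earlier cuts in the projection step and obtained convergence whenever a dual solution exists. Strodiot, Vuong and Nguyen [14] and Dinh and Kim [6] used this device for equilibrium problems. Zhu and Tang [16, Theorem 4.4] extended the result of Ye and He to GVI$(F,C)$ under two assumptions:

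(H1) $\mathrm{SOL}_D(F,C)\neq\emptyset$;

(H2) $F$ is continuous and its values are nonempty and compact.

The proof in [16] first shows that the distance between consecutive iterates tends to zero. A Lipschitz estimate for the cuts and an error bound then give $\eta_k\|r^k\|^2\to0$, where $\eta_k$ is the stepsize and $r^k$ the residual. Next, the cases $\eta_k\nrightarrow0$ and $\eta_k\to0$ are treated separately to show that a cluster point is a solution. Convergence of the whole sequence comes last. For related methods that project $x^0$ instead of the current iterate, Burachik and Díaz Millán [4, Theorem 4.10] and Deng, Hu and Fang [5, Theorem 1] use the Cauchy–Schwarz inequality in place of the error bound. They still need the estimate on consecutive iterates, the limit for the product of stepsize and residual, and the two cases.

In this paper we prove the theorem of Zhu and Tang, under (H1) and (H2), without these three steps. Written through the support function of $F$, both the linesearch test and the cut are inequalities between continuous functions. We apply the linesearch *at the limit of the iterates*. If the limit is not a solution, this yields a subsequence with constant stepsize, along which the two inequalities have incompatible limits. Thus the observation that makes the linesearch finite also identifies the limit.

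The individual tools are classical. The convergence step is a standard Fejér argument [1, Chapter 5], combined with the fact that cluster points satisfy all cuts; compare [6, 14, 15, 16]. Continuity of the support function is a case of Berge's maximum theorem [2], and encoding a set-valued variational inequality by this function is familiar from equilibrium problems [3]. That Armijo steps stay away from zero near a non-solution is familiar from descent methods; see Polak [13]. Showing that a non-solution limit would be cut off is the usual principle of cutting-plane methods, as in Kelley [10] and Eaves and Zangwill [7]. Our contribution is to combine these ideas into a shorter proof.

## 2. Preliminaries

Continuity in (H2) has the following meaning. It is needed only relative to $C$.

**Definition 2.1.** The mapping $F$ is *continuous* if at every $w\in C$ it is both

(i) *upper semicontinuous*: each open set containing $F(w)$ contains $F(w')$ for all $w'\in C$ near $w$;

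(ii) *lower semicontinuous*: whenever $w^k\to w$ in $C$ and $y\in F(w)$, there are $y^k\in F(w^k)$ with $y^k\to y$.

We quote only two textbook properties of the projection $P_K$ onto a nonempty closed convex set $K$ [1, Theorem 3.14 and Proposition 4.8]. It is nonexpansive, that is, $\|P_K(u)-P_K(u')\|\leqslant\|u-u'\|$, and it satisfies

$$\langle u-P_K(u),v-P_K(u)\rangle\leqslant0,\quad\forall u\in\mathbb{R}^n,\ \forall v\in K.\tag{2.1}$$

For $\mu>0$, the *residual* $r_\mu(x,\xi):=x-P_C(x-\mu\xi)$ is therefore continuous in $(x,\xi)$.

The next two lemmas are standard, and we include their proofs.

**Lemma 2.2.** *Let $x\in C$, $\xi\in F(x)$ and $r=r_\mu(x,\xi)$. Then $\langle\xi,r\rangle\geqslant\mu^{-1}\|r\|^2$. If $r=0$, then $x\in\mathrm{SOL}(F,C)$.*

*Proof.* By (2.1), $\langle r-\mu\xi,\,v-x+r\rangle\leqslant0$ for all $v\in C$. Put $v=x$ for the first claim and $r=0$ for the second. □

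Under (H2), the *support function* of $F$ is

$$s(w,d):=\max_{y\in F(w)}\langle y,d\rangle,\qquad w\in C,\ d\in\mathbb{R}^n.$$

**Lemma 2.3.** *Assume* (H2).

(i) *If $w^k\to w$ in $C$ and $y^k\in F(w^k)$, then a subsequence of $\{y^k\}$ converges to a point of $F(w)$.*

(ii) *The function $s$ is continuous on $C\times\mathbb{R}^n$.*

*Proof.* (i) Upper semicontinuity gives $\operatorname{dist}(y^k,F(w))\to0$, and $F(w)$ is compact.

(ii) Let $(w^k,d^k)\to(w,d)$. By lower semicontinuity, a maximizer for $s(w,d)$ is a limit of points of $F(w^k)$, so $\liminf s(w^k,d^k)\geqslant s(w,d)$. Applying (i) to maximizers for $s(w^k,d^k)$, along a subsequence realizing the upper limit, gives $\limsup s(w^k,d^k)\leqslant s(w,d)$. □

## 3. Algorithm

We recall the method and check that, under (H1) and (H2), every step can be carried out.

**Algorithm 3.1** ([16, Algorithm 3.1]).

*Initialization:* Fix $x^0\in C$, $\gamma,\sigma\in(0,1)$ and $\mu\in(0,1/\sigma)$.

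*Iteration $k=0,1,\dots$:* Stop if $r_\mu(x^k,\xi)=0$ for some $\xi\in F(x^k)$. If not, pick any $\xi^k\in F(x^k)$ and put $r^k=r_\mu(x^k,\xi^k)$. Let $m_k$ be the least $m\in\mathbb{N}_+$ with

$$\inf_{y\in F(x^k-\gamma^m r^k)}\langle\xi^k-y,r^k\rangle\leqslant\sigma\|r^k\|^2.\tag{3.1}$$

Put $\eta_k=\gamma^{m_k}$, $z^k=x^k-\eta_kr^k$, and

$$H_k=\{v\in\mathbb{R}^n: s(z^k,v-z^k)\leqslant0\},\qquad x^{k+1}=P_{C\cap H_0\cap\dots\cap H_k}(x^k).\tag{3.2}$$

Nothing below depends on whether $\mathbb{N}_+$ is taken to contain $0$.

For $x\in C$, $\xi\in\mathbb{R}^n$ and $t\in[0,1]$, write $r=r_\mu(x,\xi)$. The point $x-tr$ lies between $x$ and $P_C(x-\mu\xi)$, hence in $C$. So we may define

$$g(x,\xi,t):=s(x-tr,r)-\langle\xi,r\rangle+\sigma\|r\|^2.$$

This function is continuous by Lemma 2.3(ii), and (3.1) says exactly that $g(x^k,\xi^k,\gamma^m)\geqslant0$.

**Lemma 3.2.** *Assume* (H2). *If $x\in C$, $\xi\in F(x)$ and $r=r_\mu(x,\xi)\neq0$, then $g(x,\xi,\gamma^m)>0$ for some $m\in\mathbb{N}_+$.*

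*Proof.* Since $\xi\in F(x)$, we have $s(x,r)\geqslant\langle\xi,r\rangle$. Hence $g(x,\xi,\gamma^m)\to g(x,\xi,0)\geqslant\sigma\|r\|^2>0$ as $m\to\infty$. □

**Remark 3.3.** By Lemma 3.2, $m_k$ exists. Each $H_j$ is defined by the affine inequalities $\langle y,v-z^j\rangle\leqslant0$ for $y\in F(z^j)$, so it is closed and convex. Since $z^j\in C$, it contains $\mathrm{SOL}_D(F,C)$ by (1.1). By (H1), the projection in (3.2) therefore exists, and $x^{k+1}\in C$. Thus the algorithm is well defined.

## 4. Convergence analysis

**Theorem 4.1** (Zhu and Tang [16, Theorem 4.4]). *Assume* (H1) *and* (H2). *If Algorithm* 3.1 *stops at iteration $k$, then $x^k\in\mathrm{SOL}(F,C)$. If it never stops, then $\{x^k\}$ converges to a point of $\mathrm{SOL}(F,C)$.*

*Proof.* Lemma 2.2 gives the first claim, so let $\{x^k\}$ be infinite.

*Step 1: the sequence converges.* Let $D=C\cap\bigcap_{j\geqslant0}H_j$. The projections in (3.2) are nonexpansive and fix every point of $D$, so

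$$\|x^{k+1}-p\|\leqslant\|x^k-p\|,\quad\forall p\in D.\tag{4.1}$$

As $D\supseteq\mathrm{SOL}_D(F,C)\neq\emptyset$, the sequence is bounded and has a cluster point $\bar x$. The closed set $C\cap H_j$ contains $x^k$ for all $k>j$, so $\bar x\in D$. Now (4.1) with $p=\bar x$ gives $x^k\to\bar x$.

*Step 2: the limit is a solution.* By Lemma 2.3(i), we may pass to a subsequence along which $\xi^k\to\bar\xi\in F(\bar x)$, and hence $r^k\to\bar r:=r_\mu(\bar x,\bar\xi)$. By Lemma 2.2, it suffices to show that $\bar r=0$.

Suppose not. Lemma 3.2 gives an $m$ with $g(\bar x,\bar\xi,\gamma^m)>0$. By continuity, this $m$ satisfies (3.1) for all large $k$ in the subsequence, so $m_k\leqslant m$ for those $k$. Along a further subsequence, $\eta_k$ is therefore a constant $\eta>0$, and $z^k\to\bar z:=\bar x-\eta\bar r\in C$. For these $k$, the inclusion $\bar x\in H_k$ and the test (3.1) read

$$s(z^k,\bar x-z^k)\leqslant0\qquad\text{and}\qquad g(x^k,\xi^k,\eta)\geqslant0.$$

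Passing to the limit in both, and then using Lemma 2.2 and $\mu<1/\sigma$, we obtain

$$0\geqslant\eta^{-1}s(\bar z,\bar x-\bar z)=s(\bar z,\bar r)\geqslant\langle\bar\xi,\bar r\rangle-\sigma\|\bar r\|^2\geqslant(\mu^{-1}-\sigma)\|\bar r\|^2>0,$$

a contradiction. □

**Remark 4.2.** Assumption (H1) served only to make the projections exist and to produce a cluster point. Hence, under (H2) alone, if Algorithm 3.1 generates an infinite sequence, then either $\|x^k\|\to\infty$ or $\{x^k\}$ converges to a point of $\mathrm{SOL}(F,C)$.

Zhu and Tang ask in [16, Section 5] whether the limit must be a dual solution. It need not be. The instance below is a test problem from [15, Example 4.2], and iterates approaching $0$ were observed numerically in [4, Example 5.2].

**Example 4.3.** Let $C=[-1,1]$ and $F(x)=\{x^2\}$, so that $\mathrm{SOL}(F,C)=\{-1,0\}$ and $\mathrm{SOL}_D(F,C)=\{-1\}$. If $\mu\in(0,1)$ and $x^0\in(0,1]$, then $x^k\to0\notin\mathrm{SOL}_D(F,C)$.

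*Proof.* Suppose that $x^k\in(0,1]$ and that all earlier cuts contain $[-1,x^k]$, as is the case for $k=0$. Then $r^k=\mu(x^k)^2\in(0,x^k)$, so $0<z^k<x^k$ and $H_k=(-\infty,z^k]$. Hence $x^{k+1}=z^k$, and the supposition holds for $k+1$. The sequence is thus infinite and positive, and by Theorem 4.1 its limit is $0$. □

## 5. Concluding remarks

Under (H1) and (H2), the convergence of Algorithm 3.1 rests on two facts: the limit of the iterates satisfies every cut, and the linesearch test holds strictly for some stepsize wherever the residual is nonzero. Continuity of the support function links them. As in [16], $C$ may be unbounded, the values of $F$ need not be convex, the choice of $\xi^k$ is arbitrary, and no monotonicity is assumed. The argument relies on compactness in $\mathbb{R}^n$ and, like the original, gives no rate of convergence.
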